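# Online Ranking with Median Noise: The Computational Price of Ties

Claude

*Autonomous unpublished manuscript*

We study online ranking when the observed rank, an integer from 1 to $k$, is random and only its median is determined by a projection and thresholds. An adaptive adversary chooses the instances and the rest of the noise distribution. For $k=2$ this includes learning halfspaces with Massart noise, where approaching the Bayes error is believed to be intractable. We show that the difficulty comes from ties. Suppose that the instances lie in $\mathbb R^n$ with margin $\gamma$ and that no rank is observed more than $N$ times in $T$ rounds. Then a randomized polynomial-time algorithm has regret $O(N\log(1/\gamma))+\tilde O(n\log^2(1/\gamma)\sqrt T)$ against the Bayes predictor at every cut of the scale. For i.i.d. instances of bounded bit length with atomless labels, it approaches the Bayes error in polynomial time, with no margin assumption. If sparse noisy parities are hard to detect, the order of the first term cannot be improved in general.

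## 1 Introduction

A rating says more than a class label and less than a measurement. A viewer who grades two movies reveals which she prefers, unless the grades are tied, but not by how much. Crammer and Singer (2005) modeled such data by projecting each instance onto a line and cutting the line into $k$ intervals. Their PRank algorithm has bounded loss when some rule of this form fits every rating with a margin. Real viewers are inconsistent, and more so on some movies than on others. The bound for PRank on inseparable data charges at least $k-1$ for each inconsistent rating, so it does not say how close we can come to the best possible predictions.

We assume only that the rule gives a *median* of the rating. Equivalently, the rule is a Bayes predictor for the ranking loss. This assumption is classical in econometrics (Manski, 1985; Lee, 1992), and its two extremes behave very differently. If the noisy projection is observed as a number, the problem is median regression and is solved by linear programming (Koenker & Bassett, 1978). If only its sign is observed, the problem contains Massart noise. Then no polynomial-time learner approaches the Bayes error, assuming subexponential hardness of learning with errors (Diakonikolas, Kane, Manurangsi, & Ren, 2022). Ranks lie between these extremes, since they have an order but no metric.

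We show that the order suffices, and we determine the worst-case cost of ties.

- Under the median assumption with margin $\gamma$, a polynomial-time online algorithm matches the Bayes predictor at every cut up to $O(N\log(1/\gamma))$ and a term of order $\sqrt T$. Here $N$ counts the most frequent rank, and all dependence on $1/\gamma$ is polylogarithmic (theorem 2). If every rank has frequency $O(1/k)$, the long-run excess ranking loss is $O(\log(1/\gamma))$ per round, however large $k$ is.
- For i.i.d. instances of bounded bit length and real labels without atoms, the Bayes error can be approached at every level in polynomial time. The conditional median may be any nondecreasing function of a projection (corollary 1).
- If sparse noisy parities are hard, every polynomial-time algorithm has excess ranking loss $\Omega(\log(1/\gamma))$ per round on some problems with rank frequencies at most $2/k$ and inverse polynomial margin. The constant depends on the algorithm (theorem 3).

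Our predictors are randomized and are not single projection rules. The upper bounds are informative only when every rank has frequency well below $1/\log(1/\gamma)$.

Section 2 gives the model and a simple perceptron-like algorithm, whose analysis in section 3 is polynomial in $1/\gamma$. Section 4 contains the main algorithm, and section 5 converts it to the batch setting. Section 6 proves the lower bound.

Several earlier works are close to ours. For Massart noise of rate at most $\eta$, efficient algorithms reach error $\eta+\epsilon$ rather than the Bayes error, in both the batch and online settings (Diakonikolas, Gouleakis, & Tzamos, 2019; Diakonikolas, Kontonis, Tzamos, & Zarifis, 2024). The estimators of Lee (1992) and Khan (2001) for median models optimize nonconvex criteria. The Isotron learns an unknown Lipschitz monotone link for the conditional *mean* (Kalai & Sastry, 2009), and Hu, Tian, and Yang (2024) extend its analysis to matching losses. The mean assumption is a special case of ours: adding independent uniform noise on $[-1,1]$ to a label in $[0,1]$ turns its mean into a median. We know of no earlier polynomial-time, distribution-free algorithm that approaches the Bayes loss under the median assumption with an unknown link.

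We borrow the following tools. Comparing a projection with the inverse link at the predicted value is the key step of the Isotron analysis. Randomizing at a sign change, with weights on a family of tests, comes from calibrated forecasting (Foster, 1999; Bastani et al., 2022). Section 4 builds on the second-order perceptron (Cesa-Bianchi, Conconi, & Gentile, 2005) and on rescaling (Dunagan & Vempala, 2008). Its new ingredient is the use of the observed rank to decide when rescaling is safe.

## 2 The Basic MRank Algorithm

On round $t\le T$, an adversary who knows the past chooses $x_t\in\mathbb R^n$ with $\|x_t\|\le1$ and a distribution $P_t$ on $[k]=\{1,\dots,k\}$. The learner sees $x_t$ and predicts $\hat y_t\in[k]$. It then sees $y_t$, drawn from $P_t$ independently of its random choice on that round.

**Assumption 1 (median noise with margin $\gamma\in(0,1/2]$).** *A unit vector $w$ and thresholds $b_1\le\dots\le b_{k-1}$ are fixed in advance. On every round, $z_t=w\cdot x_t$ satisfies $|z_t-b_r|\ge\gamma$ for all $r$, and $m_t=1+\#\{r:b_r<z_t\}$ satisfies*
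$$P_t(y\le m_t)\ge\tfrac12,\qquad P_t(y\ge m_t)\ge\tfrac12 .$$

We may clip the thresholds to $[-2,2]$. Put $b_0=-2$, $b_k=2$, and $I_j=[b_{j-1},b_j]$. We write $\tilde x=(x,1)$ and $a_+=\max\{a,0\}$, and we let $[\![\cdot]\!]$ denote an indicator.

A *cut* $r\in[k-1]$ *separates* two ranks if exactly one of them exceeds $r$. The regret at cut $r$ is
$$R_r=\sum_{t=1}^T\Big(P_t(r\text{ separates }\hat y_t,y)-P_t(r\text{ separates }m_t,y)\Big).$$
Thus $\sum_rR_r$ is the excess expected ranking loss $|\hat y-y|$ over the Bayes predictor. More generally, for any nondecreasing $\phi$, the excess in the loss $|\phi(\hat y)-\phi(y)|$ is $\sum_r(\phi(r+1)-\phi(r))R_r$. A bound at every cut therefore serves all numerical scales at once. We measure ties by
$$N=\max_j\#\{t\le T:y_t=j\}.$$

Both of our algorithms compute scores $\Phi(1),\dots,\Phi(k)$ and apply the following *crossing rule*. Let $q+1$ be the first index with a negative score, and let $q=k$ if there is none. If $q=0$, predict $1$. If $q=k$, predict $k$. Otherwise predict $q$ with probability
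$$\frac{-\Phi(q+1)}{\Phi(q)-\Phi(q+1)},$$
and $q+1$ with the remaining probability. In all cases $\hat y\in\{q,q+1\}$. The *feedback* is $s=+1$ if $y>q$ and $s=-1$ otherwise.

The basic algorithm, MRank (for median ranking), appears in Figure 1. Like the Si-PRank variant of Crammer and Singer, it takes a unit step however large the error is. It can be run with kernels.

> **Initialize:** $v_1=\dots=v_k=0\in\mathbb R^{n+1}$.
>
> **Loop:** For $t=1,\dots,T$:
> 1. Receive $x_t$ and set $\Phi(j)=v_j\cdot\tilde x_t$.
> 2. Predict $\hat y_t$ by the crossing rule and obtain $s_t$.
> 3. Update $v_{\hat y_t}\leftarrow v_{\hat y_t}+s_t\tilde x_t$.

Figure 1: The MRank algorithm.

## 3 Analysis

We first record two facts about a single round, omitting its index.

**Lemma 1 (balance).** *For every fixed $y$, the crossing rule gives $\mathbb E[s\,\Phi(\hat y)]\le0$.*

**Proof.** If $q=0$, then $s=1$ and $\Phi(1)<0$. If $q=k$, then $s=-1$ and $\Phi(k)\ge0$. Otherwise $\mathbb E\,\Phi(\hat y)=0$, and $s$ does not depend on the random choice. ∎

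Let $e=2P(y>q)-1$ be the expected feedback.

**Lemma 2 (bias).** *Under assumption 1, the following hold.*

*(a) If $m>q$, then $2P(q<y<m)\le e\le2P(q<y\le m)$. If $m\le q$, then $2P(m<y\le q)\le-e\le2P(m\le y\le q)$.*

*(b) The regret of the round at cut $r$ lies in $[0,|e|]$, and it is zero unless $r$ separates $\hat y$ and $m$.*

*(c) For every $c\in I_{\hat y}$,*
$$e\,(z-c)\ge|e|\,|z-c|-4\,|I_{\hat y}|\,P(y=\hat y).$$

**Proof.** For $m>q$, split the event $y>q$ at $m$ and use $P(y>m)\le\frac12\le P(y\ge m)$. The other half of (a) is symmetric.

For (b), the regret is zero when $\hat y$ and $m$ lie on the same side of the cut. If $\hat y\le r<m$, it equals $2P(y>r)-1$, which lies in $[0,e]$ because $q\le r<m$. If $m\le r<\hat y$, it equals $2P(y\le r)-1$, which lies in $[0,-e]$ because $m\le r\le q$.

For (c), if $m>\hat y$, then $e\ge0$ and $z\ge c$. If $m<\hat y$, then $e\le0$ and $z\le c$. If $m=\hat y$, then $|z-c|\le|I_{\hat y}|$, and (a) gives $|e|\le2P(y=\hat y)$. ∎

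Given a cut $r$, let $c_j$ be the endpoint of $I_j$ farther from $b_r$. That is, $c_j=b_{j-1}$ for $j\le r$ and $c_j=b_j$ for $j>r$. Put $d_j=|c_j-b_r|$. The sequence $c_j$ is nondecreasing, and
$$r\text{ separates }\hat y\text{ and }m\quad\Longrightarrow\quad|z-c_{\hat y}|\ge d_{\hat y}+\gamma. \tag{3.1}$$

**Theorem 1 (dimension-free regret bound).** *Under assumption 1, MRank satisfies, at every cut $r$,*
$$\mathbb E R_r\le8\ln(5/\gamma)\,\mathbb EN+\frac{\sqrt{10kT}}{\gamma}.$$

**Proof.** Each round increases $\sum_j\|v_j\|^2$ by $2s\Phi(\hat y)+\|\tilde x\|^2$. By lemma 1, the final vectors satisfy $\mathbb E\sum_j\|v_j\|^2\le2T$. Let $v_j^*=(w,-c_j)/(d_j+\gamma)$, so that $\|v_j^*\|^2\le5/\gamma^2$. The Cauchy–Schwarz inequality gives
$$\mathbb E\sum_t\frac{s_t(z_t-c_{\hat y_t})}{d_{\hat y_t}+\gamma}=\mathbb E\sum_jv_j^*\cdot v_j\le\frac{\sqrt{10kT}}\gamma .$$
By lemma 2 and equation 3.1, the left side is at least
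$$\mathbb ER_r-4\,\mathbb EN\sum_j\frac{|I_j|}{d_j+\gamma}.$$
The last sum is at most $\int_{-2}^2(|z-b_r|+\gamma)^{-1}dz\le2\ln(5/\gamma)$. ∎

## 4 A Rescaled Version of MRank

The margin can be exponentially small even for Boolean instances. The factor $1/\gamma$ in theorem 1 arises because instances far from $b_r$ may have $e=0$. Their feedback is pure noise, and it hides the signal from nearby instances. We would like to reduce their weight, but we do not know which instances they are.

Lemma 2(a) supplies a clue. When $e=0$, the observed rank never falls strictly between the cut $q$ and the median. Hence, when a rank falls just above $q$, either the median is not far above $q$ or the feedback is biased. In the first case it is safe to discount large positive projections of this instance. In the second case the bias pays for doing so. We apply this idea at every scale.

Given $T$, a rational $\gamma$, and $\delta\in(0,1)$, set
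$$L=\lceil\log_2(4/\gamma)\rceil+1,\qquad\rho_i=2^i\gamma,\qquad D=\lceil(n+1)\ln(1+T/\gamma^2)\rceil,\qquad M=48D.$$

**Filters.** There is one filter for each triple $(W,i,\nu)$. The *window* $W$ is a nonempty interval of ranks, $i\in\{0,\dots,L\}$ is a scale, and $\nu\in\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$ is a guess for $N$. A filter stores a positive definite matrix $A$ and a vector $\theta$. We write $\|v\|_A^2=v^\top Av$.

On receiving $x$, the filter finds the least integer power of two $\sigma$ with $\sigma\ge\|\tilde x\|_{A^{-1}}$, and computes
$$\alpha=\frac1{\max\{\sigma,M\rho_i\}},\qquad u=\alpha\tilde x,\qquad p=\theta^\top A^{-1}u .$$
For this filter, the round is *short* if $\sigma\le M\rho_i$ and *long* otherwise. Its *sign* is $+1$ if $p\ge0$ and $-1$ otherwise. It is *active* if $\hat y\in W$. We always have $\|u\|_{A^{-1}}\le1$, and on long rounds $\|u\|_{A^{-1}}>1/2$.

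**Tests.** A test provides, on each round, a function $g:[k]\to[-1,1]$ determined by the past and the current instance. We use three families.

1. For each filter, $g(j)=[\![j\in W]\!]\,p/(3K)$, clipped to $[-1,1]$.
2. For each filter and interval of ranks $J$, the two tests $g(j)=\pm M\rho_i\alpha\,[\![j\in J]\!]$.
3. For each ordered pair of filters $F,F'$, interval $J$, and sign $\varepsilon$, the two tests
$$g(j)=\pm[\![j\in J]\!]\,[\![\text{the round is long with sign }\varepsilon\text{ for }F\text{, and short for }F']\!].$$

The number of tests is $G=O(k^6L^2\log^2(2T))$. The remaining parameters are
$$K=2\big\lceil\sqrt{T\ln(2G/\delta)}\,\big\rceil,\qquad\eta=\frac K{2T},\qquad Q=17DK+\nu,\qquad\mu=\frac DQ ,$$
where $Q$ and $\mu$ depend on the filter through $\nu$. We assume $K\le T$, since otherwise theorem 2 below holds for any predictions.

> **Initialize:** $A=I$ and $\theta=0$ in each filter, and $\omega_g=1$ for each test.
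>
> **Loop:** For $t=1,\dots,T$:
> 1. Receive $x_t$ and set $\Phi(j)=\sum_g\omega_g\,g(j)$.
> 2. Predict $\hat y_t$ by the crossing rule and obtain $y_t$ and $s_t$.
> 3. For each test, set $\omega_g\leftarrow\omega_g\,(1+\eta s_tg(\hat y_t))$.
> 4. For each filter with $\hat y_t\in W$:
>    - If the round is long, $y_t\in W$, and $s_t$ equals the sign of the round, then *stretch*: $A\leftarrow A+\mu uu^\top$.
>    - Otherwise set $\theta\leftarrow\theta+s_tu$.

Figure 2: The rescaled algorithm, Re-MRank.

A round takes $\mathrm{poly}(n,k,\log(T/\gamma))$ arithmetic operations. For rational inputs, all stored numbers are rational, with length polynomial in $T$, $k$, and the input length.

**Lemma 3 (passing the tests).** *With probability at least $1-\delta/2$, every test satisfies $\sum_{t'\le t}s_{t'}g_{t'}(\hat y_{t'})\le K$ for all $t\le T$.*

**Proof.** By lemma 1, $\sum_g\omega_g$ is a nonnegative supermartingale that starts at $G$. By Ville's inequality, it stays below $2G/\delta$ with probability at least $1-\delta/2$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, each sum is then at most $\ln(2G/\delta)/\eta+\eta T\le K$. ∎

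**Lemma 4 (bounded state).** *Every filter stretches at most $8Q$ times. On the event of lemma 3, it satisfies $\|\theta\|_{A^{-1}}\le3K$ at all times.*

**Proof.** A stretch increases $\ln\det A$ by at least $\ln(1+\mu/4)\ge\mu/8$. The trace of $A$ is at most $(n+1)(1+T/\gamma^2)$, so $\ln\det A\le D$. Hence there are at most $8D/\mu=8Q$ stretches.

An update of $\theta$ increases $\|\theta\|_{A^{-1}}^2$ by at most $2sp+1$. A stretch does not increase it and has $sp\ge0$. Therefore
$$\|\theta\|_{A^{-1}}^2\le2\sum_{\text{active}}sp+T.$$
Suppose that the claim held at the start of every round so far. Then $|p|\le3K$ on those rounds, so the filter's test in the first family was never clipped. The right side is thus at most $6K^2+T\le9K^2$. ∎

Fix a cut $r$ and a guess $\nu$, and define
$$W_i=\{j:d_j\le\rho_i\}=\{j:I_j\subseteq[b_r-\rho_i,\,b_r+\rho_i]\}.$$
These are nested intervals of ranks, and $W_{L-1}=[k]$. When $W_i$ is nonempty, let $F_i$ be the filter $(W_i,i,\nu)$.

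For each triple $(r,i,\nu)$, the next two proofs use at most three martingales, so they use at most $G$ in total. Each increment lies, conditionally, in an interval of length 8. By the maximal Azuma–Hoeffding inequality, such a martingale ever exceeds $4K$ with probability at most $e^{-K^2/(2T)}\le\delta/(2G)$. Call a run *good* if none of them does and the event of lemma 3 holds. A run is good with probability at least $1-\delta$. We write $\mathbb E_t$ for expectation over $y_t$, given everything before it, including $\hat y_t$.

**Lemma 5 (short rounds).** *Under assumption 1, on a good run with $N\le\nu$,*
$$\sum_{t\text{ active and short for }F_i}|e_t|\,|z_t-c_{\hat y_t}|\le64\,Q\rho_i .$$

**Proof.** Write $\rho=\rho_i$, $W=W_i$, and $v=(w,-b_r)$, so that $\|v\|^2\le5$. On an active round let
$$f=v\cdot\tilde x=z-b_r,\qquad\beta=c_{\hat y}-b_r\in[-\rho,\rho],$$
and define
$$Y=\alpha\Big(s(f-\beta)-2[\![\text{stretch}]\!](sf-\rho)_+\Big)+\frac{4|I_{\hat y}|\,[\![y=\hat y]\!]}{M\rho},\qquad H=[\![\text{short}]\!]\,\frac{|e|\,|f-\beta|}{M\rho}.$$

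We first show that
$$\mathbb E_tY\ge H. \tag{4.1}$$
By lemma 2(c) and $\alpha\le1/(M\rho)$, the terms of $Y$ other than the stretch term have total expectation at least $\alpha|e||f-\beta|$. On a short round this equals $H$, and there is no stretch.

On a long round, the stretch term vanishes if $|f|\le\rho$. If $f>\rho$, then $m>\max W\ge q$. The term is then nonzero only when $s=1$ and $y\in W$, which implies $q<y<m$. If $f<-\rho$, then $m\le\min W-1\le q$, and the term is nonzero only when $m<y\le q$. In both cases lemma 2(a) bounds the probability by $|e|/2$. The term therefore removes at most $\alpha|e|(|f|-\rho)\le\alpha|e||f-\beta|$ in expectation. This proves equation 4.1.

If $\|v\|_A\le3$ at the start of a round, then $\alpha|f|=|v\cdot u|\le3$. Since $|sf-2(sf-\rho)_+|\le|f|$ and $|I_{\hat y}|\le\rho$, it follows that $|Y|\le3+5/M\le4$. Our first martingale is the sum of $\mathbb E_tY-Y$ over the active rounds that start with $\|v\|_A\le3$.

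We now prove by induction that $\|v\|_A\le3$ throughout the run. It holds initially. Suppose that it held at the start of rounds $1,\dots,t$, and consider the state after round $t$. All sums below range over the active rounds so far. Let $S$ count the stretches, and let $Z=\sum_{\text{stretch}}\alpha|f|$. Using $sf+|f|=2(sf)_+\le2(sf-\rho)_++2\rho$, we get
$$v\cdot\theta-Z=\sum\alpha\big(sf-2[\![\text{stretch}]\!](sf)_+\big)\ge\sum Y+\sum\alpha s\beta-\frac{8N}M-\frac{2S}M. \tag{4.2}$$
The term $8N/M$ accounts for the last term of $Y$, because each rank occurs at most $N$ times and $\sum_{j\in W}|I_j|\le2\rho$.

To bound $\sum\alpha s\beta$, write $\beta=-\rho+\int_{-\rho}^{\rho}[\![\beta>a]\!]\,da$. Each set $\{j\in W:c_j-b_r>a\}$ is an interval. The second family of tests therefore gives $|\sum\alpha s\beta|\le3K/M\le K$. Since the run is good, equation 4.1 gives $\sum Y\ge\sum H-4K$.

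After round $t$ we have $\|v\|_A^2\le9+9\mu\le16$, so lemma 4 gives $v\cdot\theta\le12K$. Substituting these bounds and $S\le8Q$ into equation 4.2 yields
$$Z+\sum H\le17K+\frac{8N}M+\frac{16Q}M\le\frac QD+\frac Q{3D}=\frac4{3\mu}. \tag{4.3}$$
Consequently,
$$\|v\|_A^2=\|v\|^2+\mu\sum_{\text{stretch}}(\alpha f)^2\le5+3\mu Z\le9,$$
which completes the induction. At $t=T$, equation 4.3 gives $M\rho\sum H\le4M\rho/(3\mu)=64Q\rho$. ∎

Lemma 5 controls errors whose size is comparable to $\rho_i$, provided that the round is short at scale $i$. It remains to handle the long rounds.

**Theorem 2 (main regret bound).** *Under assumption 1, with probability at least $1-\delta$, Re-MRank satisfies at all cuts $r$ simultaneously*
$$R_r\le1400\,L\,(2N+17DK)=O\!\left(N\log\frac1\gamma+n\log\frac1\gamma\,\log\frac T\gamma\,\sqrt{T\log\frac{kLT}\delta}\right).$$

**Proof.** Consider a good run and a cut $r$, and choose the guess with $N\le\nu<2N$. Call a round *distant at scale $i$* if it is active and short for $F_i$ and $|z-c_{\hat y}|\ge\rho_i/4$. By lemma 5,
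$$\sum_{t\text{ distant at scale }i}|e_t|\le256\,Q. \tag{4.4}$$

For $1\le i<L$ and a sign $\varepsilon$, let $U_i^\varepsilon$ consist of the rounds that have $\hat y\in W_{i-1}$, are long with sign $\varepsilon$ for $F_i$, and are short for $F_{i+1}$. Membership is determined before $y$ is drawn. We claim that
$$\sum_{t\in U_i^\varepsilon}|e_t|\le548\,Q. \tag{4.5}$$

Take $\varepsilon=+1$ and let $j^*=\max W_i+1$. Consider a round in $U_i^+$ with $e>0$, so that $m>q$. If $z>b_r+\rho_i$, then
$$|z-c_{\hat y}|\ge\rho_i-\rho_{i-1}=\rho_{i+1}/4,$$
and the round is distant at scale $i+1$. Otherwise $m\le j^*$, because $m>j^*$ would put $I_{j^*}$ inside $[b_r-\rho_i,b_r+\rho_i]$. In that case every rank $y$ with $q<y\le m$ either equals $j^*$ or lies in $W_i$ and makes $F_i$ stretch. By lemma 2(a), every round in $U_i^+$ therefore satisfies
$$e_+\le2P(F_i\text{ stretches or }y=j^*)+|e|\,[\![\text{distant at scale }i+1]\!].$$

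Let $V=4[\![F_i\text{ stretches or }y=j^*]\!]-s$. Since $|e|=2e_+-e$,
$$|e|\le\mathbb E_tV+2|e|\,[\![\text{distant at scale }i+1]\!].$$
Lemma 4 and the third family of tests give $\sum_{U_i^+}V\le32Q+4N+K$. Our second martingale is $\sum_{U_i^+}(\mathbb E_tV-V)$, which is at most $4K$. With equation 4.4, the total is at most $544Q+4N+5K\le548Q$. For $\varepsilon=-1$, reverse the order, take $j^*=\min W_i-1$, and replace $-s$ by $+s$ in $V$. This uses the third martingale and proves equation 4.5.

Finally, consider any round on which $r$ separates $\hat y$ and $m$. Let $h\le L-1$ be the least index with $\hat y\in W_h$. By equation 3.1,
$$|z-c_{\hat y}|\ge d_{\hat y}+\gamma\ge\rho_h/2=\rho_{h+1}/4 .$$
If the round is short for $F_{h+1}$, it is distant at scale $h+1$. Suppose instead that it is long. Every round is short for $F_L$, since $\sigma\le2\le M\rho_L$. So for some $i$ with $h+1\le i<L$, the round is long for $F_i$ and short for $F_{i+1}$. It then belongs to $U_i^+$ or $U_i^-$.

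Lemma 2(b) and equations 4.4 and 4.5 now give $R_r\le L(256+2\cdot548)Q\le1400LQ$. ∎

## 5 A Batch Version of MRank

With real labels, the learner can choose its own ranks and make each of them rare. Because theorem 2 depends on the margin only through its logarithm, bounded precision can replace the margin assumption. For a predictor $h$ and a level $a\in\mathbb R$, let
$$\mathrm{err}_a(h)=\Pr\big([\![h(x)>a]\!]\ne[\![y>a]\!]\big),$$
and let $\mathrm{err}_a^*$ be its minimum over all predictors.

**Corollary 1 (Bayes-optimal learning without ties).** *Let $(x,y)$ have any distribution on $\{-2^B,\dots,2^B\}^n\times\mathbb R$ such that $\psi(w\cdot x)$ is a conditional median of $y$, for some vector $w$ and nondecreasing function $\psi$. Put $\tau=\sup_a\Pr(y=a)$ and $\ell=n(B+\log_2(2n))$. From $\tilde O(n^2\ell^4/\epsilon^2)$ i.i.d. examples, in time $\mathrm{poly}(n,B,1/\epsilon,\log(1/\delta))$, one can compute a randomized predictor $h$ such that, with probability at least $1-\delta$,*
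$$\mathrm{err}_a(h)\le\mathrm{err}^*_a+\epsilon+O(\tau\ell)\qquad\text{for all }a\in\mathbb R .$$
*The last term vanishes if $y$ has no atoms. The learner accesses the labels only by comparing them.*

The proof is in the appendix. No moments or conditional densities are required, and $\psi$ may have jumps and flat pieces.

The corollary also applies to binary classification. In Manski's model, the class is the sign of a utility $w\cdot x+\xi$, where $\xi$ has conditional median zero. Suppose that the instances have bounded bit length, that the utility has no atoms, and that we are also told how the training examples are ordered by their noisy utilities. Applying the corollary to the utilities at level $a=0$ gives error within $\epsilon$ of the Bayes error in polynomial time. From the signs alone, this is the intractable Massart problem of section 1.

## 6 A Lower Bound

The term $N\log(1/\gamma)$ has no statistical cause. A net of $O(1/\gamma)^{n+k}$ rules contains one that agrees with the target on every instance. Exponential weights over this net has excess ranking loss $O(k\sqrt{T(n+k)\log(1/\gamma)})$. We now show that efficient algorithms cannot avoid the term.

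A *noisy parity example* for $S\subseteq[d]$ is a pair $(\zeta,\lambda)$, where $\zeta$ is uniform on $\{\pm1\}^d$ and $\lambda$ equals $\prod_{i\in S}\zeta_i$, flipped with probability $1/4$. In a *null example*, $\lambda$ is an independent uniform sign.

**Assumption 2 (hardness of sparse noisy parity).** *For every $a$ there is a constant $c\ge1$ with the following property. No randomized algorithm running in time $O(d^a)$ distinguishes null examples from noisy parity examples with success probability $2/3$, for all large $d$ and all $S$ of size $c$.*

Known algorithms take time $d^{\Omega(c)}$ (see Valiant, 2015). Hiding a conjunction by means of parities is a familiar device (Feldman, 2012), and Chen, Koehler, Moitra, and Yau (2020) use related statistical query bounds for Massart noise. Our construction places one such problem at each of $\Theta(\log(1/\gamma))$ scales of a single projection.

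**Theorem 3 (the price of ties).** *Suppose that assumption 2 holds. Let $n=d+1$ and $\gamma=d^{-4}$, let $k=k(d)$ be efficiently computable with $4\log_2d\le k\le d$, and let $T=T(d)\ge1$ be a polynomial. For every online algorithm with total running time polynomial in $d$, there is $\kappa>0$ such that the following holds for infinitely many $d$. Some i.i.d. source satisfies assumption 1, gives each rank probability at most $2/k$, and forces*
$$\mathbb E\sum_rR_r\ge\kappa\,T\ln(1/\gamma).$$

**Proof.** Fix $c$, to be chosen at the end. We first transform an example $(\zeta,\lambda)$. Independently for each $i$, set $\xi_i=0$ with probability $1/2$ if $\zeta_i=1$, and set $\xi_i=1$ in all other cases. Then
$$\Pr(\xi_i=0)=\tfrac14,\qquad\mathbb E[\zeta_i\mid\xi_i=0]=1,\qquad\mathbb E[\zeta_i\mid\xi_i=1]=-\tfrac13 .$$
If $\lambda=1$, call the example *high* with probability $5/6$. In all other cases call it *low*.

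A null example is high with probability $5/12$, independently of $\xi$. For a parity example, with $h=\sum_{i\in S}\xi_i$,
$$\Pr(\text{high}\mid\xi)=\tfrac5{12}\Big(1+\tfrac12\big(-\tfrac13\big)^h\Big). \tag{6.1}$$
This equals $5/8$ when $h=0$ and is less than $1/2$ otherwise. Its average is again $5/12$.

Let $J=\lfloor\log_{c+1}d\rfloor\le k/4$. To produce a ranking example, draw $j$ uniformly from $\{J+1,\dots,k\}$.

- If $j\le k-J$, output $x=(0,j)/d^3$ and $y=j$.
- Otherwise put $i=k-j+1\in[J]$, transform a fresh example, and output $x=(-k(c+1)^i\xi,\;j)/d^3$. Set $y=j$ if the example is high and $y=J-i+1$ if it is low.

Then $\|x\|\le1$, and each rank has probability at most $1/(k-J)\le2/k$.

Suppose that the source gives parity examples, and let $w$ be proportional to $(\mathbf 1_S,1)$. The integer $d^3(\mathbf 1_S,1)\cdot x$ equals $j$ in the first case, and also in the second case when $h=0$. When $1\le h\le c$, it lies in
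$$\Sigma_i=\big(-ck(c+1)^i,\;k-k(c+1)^i\big].$$
These intervals are disjoint and ordered as $\Sigma_J<\dots<\Sigma_1<0$. Thresholds at half-integers therefore assign rank $J-i+1$ to $\Sigma_i$ and rank $j$ to each integer $j\in\{J+1,\dots,k\}$. By equation 6.1, the assigned rank is always the median. The margin is at least $1/(2d^3\sqrt{c+1})$, which exceeds $\gamma$ for large $d$. Thus assumption 1 holds.

The second case has probability $J/(k-J)$, and its two possible ranks differ by $k-J$. On null examples, every algorithm therefore has expected ranking loss at least $5J/12$ per round. On parity examples, the Bayes predictor improves on always predicting the low rank exactly when $h=0$, an event of probability $4^{-c}$. Its loss per round is
$$J\big(\tfrac5{12}-4^{-c-1}\big).$$

Take $\kappa=4^{-c-2}/(8\ln(c+1))$, so that $\kappa\ln(1/\gamma)\le4^{-c-2}J$ for large $d$. If the conclusion fails, then for all large $d$ and all $S$, the algorithm's expected loss per round on parity examples is at most $J(5/12-4^{-c-2})$. Losses lie in $[0,d]$. By Hoeffding's inequality, averaging $O(16^cd^2)$ independent runs distinguishes the two sources. This takes time $O(d^a)$, where the exponent $a$ does not depend on $c$. Choosing $c$ for this $a$ contradicts assumption 2. ∎

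For these sources $\mathbb EN\le2T/k+O(\sqrt{T\log k})$, so theorem 1 gives $\mathbb E\sum_rR_r=O(T\log(1/\gamma))$ once $T\ge k^3/\gamma^2$. The upper and lower bounds therefore have the same order in this range.

## 7 Conclusion

Under the median assumption, efficient ranking does not need a metric on the ranks. What limits it is the number of instances that share a rank. With margin $\gamma$, that number costs a factor $O(\log(1/\gamma))$ at each cut, and this order is unavoidable in general if sparse noisy parities are hard. When ties disappear, so does the barrier that Massart noise creates for binary labels.

We do not know whether the same guarantee can be attained by outputting a single projection with thresholds. The running time of Re-MRank is a high power of $k$, and we have not tried to optimize it. It is also open whether the sample size in corollary 1 can be made independent of the bit length.

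## Appendix: Technical Proofs

**A.1 Proof of Corollary 1.** Let $\epsilon'$ be a sufficiently small constant multiple of $\epsilon/\ell$. Draw $k-1=O(\epsilon'^{-1}\log(1/(\epsilon'\delta)))$ labels and sort them as $a_1\le\dots\le a_{k-1}$. By the $\epsilon$-net theorem for intervals, with probability at least $1-\delta/4$ they meet every interval of label probability at least $\epsilon'$.

Give a label $y$ the rank $1+\#\{r:a_r<y\}$. Each rank then has probability at most $\tau+\epsilon'$. Nondecreasing maps preserve medians, so some conditional median of the rank is a nondecreasing function of $w\cdot x$.

We next obtain a margin. If $w=0$, use any unit vector with thresholds at $\pm2$. Otherwise consider the following constraints on $w'$, over all pairs of grid points:
$$w'\cdot(x-x')\ge1\ \text{ if }w\cdot x>w\cdot x',\qquad w'\cdot(x-x')=0\ \text{ if }w\cdot x=w\cdot x'.$$
A multiple of $w$ satisfies them. By Cramer's rule, some basic solution has entries of magnitude at most $n!\,2^{n(B+1)}$. Normalize this solution and divide the instances by $n2^B$. Distinct projections now differ by at least $2^{-O(\ell)}$. Placing thresholds at midpoints, or at $\pm2$, gives assumption 1 with a known $\gamma=2^{-O(\ell)}$.

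Run Re-MRank with confidence parameter $\delta/4$ on $T$ fresh examples. Here $L=O(\ell)$ and $D=O(n(\ell+\log T))$. For a suitable $T=\tilde O(n^2\ell^4/\epsilon^2)$, Hoeffding's inequality gives $N\le(\tau+2\epsilon')T$ with probability at least $1-\delta/4$. Theorem 2 then gives $R_r/T\le\epsilon/4+O(\tau\ell)$ at every cut.

The state before round $t$ defines a randomized ranking rule. Its excess error at cut $r$ is the conditional expectation of the $t$th term of $R_r$, and that term lies in $[0,1]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/4$ the uniform mixture of these $T$ rules has excess error at most $\epsilon/2+O(\tau\ell)$ at every cut. Let $h$ output $a_{\min\{j,k-1\}}$ when the mixture predicts rank $j$.

If $a_r\le a<a_{r+1}$, then $h(x)>a$ exactly when the predicted rank exceeds $r$. The events $y>a$ and $y>a_r$ differ with probability at most $\epsilon'$. So the excess error at level $a$ is at most that at cut $r$ plus $2\epsilon'$. If $a<a_1$ or $a\ge a_{k-1}$, then $\mathrm{err}_a(h)\le\epsilon'$. This covers every level. ∎
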